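# Strong convergence forces anchoring: fixed-coefficient methods for demicontractive fixed point problems, with application to variational inequality and split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Strong convergence of a fixed point algorithm in Hilbert space is usually obtained by adding an anchor, and the limit is then the projection of the anchor onto the solution set. We prove a converse. Consider any iteration with arbitrary memory and real coefficients fixed in advance, with repeated evaluations removed. Suppose that its evaluation points converge strongly to a fixed point for every $\beta$-demicontractive mapping $T$, not necessarily continuous, that has a fixed point and for which $I-T$ is demiclosed at zero. Then the limit is the projection of an explicit point formed from the first $K$ evaluations, up to a relative error that tends to zero as $K\to\infty$, uniformly over all problems. For iterations built from convex combinations, that is, for Mann matrices, we give three conditions on the matrix that are necessary and sufficient for strong convergence for all such mappings after under-relaxation. They remain necessary for gradient steps of smooth convex functions. We apply the criterion to projection and contraction methods for variational inequality and split equality problems.

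**Keywords** Strong convergence · Demicontractive mapping · Mann matrix · Halpern iteration · Variational inequality · Split equality problem

**Mathematics Subject Classification** 47J25 · 47H09 · 65K15 · 60J10

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A,T:H\to H$. We write $F(T)$ for the fixed point set of $T$, and $VI(C,A)$ for the solution set of the variational inequality

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall\,y\in C. \tag{1.1}$$

To find a point of $\mathrm{Sol}=VI(C,A)\cap F(T)$ when $T$ is demicontractive, Jolaoso et al. (2020), building on Maingé (2008), proposed the iteration

$$x_{k+1}=\alpha_k\xi f(x_k)+(I-\alpha_k\mu B)U_kx_k. \tag{1.2}$$

Here $U_k$ is a projection and contraction step followed by a relaxed step of $T$, $f$ is Lipschitz, and $B$ is Lipschitz and strongly monotone. The terms containing $\alpha_k$ are there to produce strong convergence. In the simplest case (1.2) is the anchored iteration of Halpern (1967),

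$$x_{k+1}=\alpha_ku+(1-\alpha_k)Ux_k. \tag{1.3}$$

For averaged nonexpansive mappings, the conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ characterize its convergence to $P_{F(U)}u$ (Halpern 1967; Chidume and Chidume 2006; Suzuki 2007).

Is the anchor a convenience, or the only way to obtain strong convergence? The evidence so far concerns one method at a time. Strong convergence can fail for the Krasnoselskii iteration (Genel and Lindenstrauss 1975), gradient flows (Baillon 1978), the proximal point method (Güler 1991), alternating projections (Hundal 2004) and the Douglas–Rachford method (Bùi and Combettes 2020; Bùi et al. 2026). Recent counterexamples treat Cesàro means of firmly nonexpansive iterates (Bauschke and Tung 2026) and FISTA (arXiv:2612.10287).

Iterations with arbitrary memory go back to Mann (1953), whose scheme can be written as

$$x_n=q_{n,-1}u+\sum_{j=0}^{n-1}q_{n,j}Tx_j,\qquad q_{n,j}\ge0,\quad\sum_{j=-1}^{n-1}q_{n,j}=1. \tag{1.4}$$

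Combettes and Pennanen (2002) gave sufficient conditions for weak convergence of such schemes, and Combettes and Glaudin (2017) admitted negative coefficients. Contreras and Cominetti (2023) studied their residuals. We know of no characterization of the matrices that always give strong convergence.

We study the general fixed-coefficient method, in a form familiar from Drori and Teboulle (2014):

$$x_n=u-\sum_{j=0}^{n-1}h_{n,j}(x_j-Tx_j),\qquad h_{n,j}\in\mathbb R,\quad n\ge0. \tag{1.5}$$

It contains (1.4), as well as multi-step and inertial schemes with prescribed parameters. We assume throughout that repeated evaluations have been removed. Our results are as follows.

- Suppose that (1.5) converges strongly to a fixed point on the whole demicontractive class $\mathcal D_\beta$ of Definition 2.1. Then the limits $h_j=\lim_nh_{n,j}$ exist, and
$$\Big\|\lim_nx_n-P_{F(T)}\Big(u-\sum_{j<K}h_j(x_j-Tx_j)\Big)\Big\|\le\omega_K\operatorname{dist}(u,F(T)),$$
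where $\omega_K\to0$ is independent of $T$ and $u$ (Theorem 3.5). Thus, to any prescribed accuracy, the method selects the same solution as Halpern's method with an anchor determined by a fixed number of initial steps.
- We determine exactly which Mann matrices converge strongly for all under-relaxed mappings of this class. Every other matrix already fails for a gradient step of a smooth convex function (Theorem 3.11).
- The same criterion decides which matrices can replace the anchoring step in (1.2) when $A$ is Lipschitz and either monotone, or pseudo-monotone and sequentially weakly continuous (Theorem 4.2). It also yields algorithms for the split equality problem that use no operator norms.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_S$ for the metric projection onto $S$. Standard facts of convex analysis can be found in Bauschke and Combettes (2017).

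**Definition 2.1** For $\beta<1$, let $\mathcal D_\beta$ be the class of self-mappings $T$ of real Hilbert spaces such that $F(T)\ne\emptyset$ and

(a) $\|Tx-p\|^2\le\|x-p\|^2+\beta\|x-Tx\|^2$ for all $x$ and all $p\in F(T)$;

(b) $I-T$ is demiclosed at zero: $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$ imply $z\in F(T)$.

Negative $\beta$ is allowed, and continuity is not required. Condition (a) is equivalent to

$$\langle x-Tx,x-p\rangle\ge\tfrac{1-\beta}{2}\|x-Tx\|^2. \tag{2.1}$$

The set $F(T)$ consists of those $p$ that satisfy (2.1) for all $x$, so it is closed and convex.

For $v>0$, the map $T\mapsto T_v=(1-v)I+vT$ is a bijection of $\mathcal D_\beta$ onto $\mathcal D_{\beta'}$, where $1-\beta'=(1-\beta)/v$. In particular, $\beta'<0$ when $v<1-\beta$. If $\varphi$ is convex, has a minimizer and has a $1$-Lipschitz gradient, then $I-\nabla\varphi$ is nonexpansive and belongs to $\mathcal D_{-1}$, by the Baillon–Haddad theorem.

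**Definition 2.2** Put $h_{n,j}=0$ for $j\ge n$. The method (1.5) is *reduced* if the rows of $(h_{n,j})$ are pairwise distinct. It is *strongly convergent on a class* of mappings if, for every $T$ in the class and every $u$, the sequence $\{x_n\}$ converges strongly to a point of $F(T)$.

Equal rows give equal iterates for every $T$. The later evaluation can then be deleted and its column added to the earlier one. A method with $h_{n,n-1}\ne0$ for all $n\ge1$ is reduced.

**Definition 2.3** A *run* is a sequence of pairs $(x_n,g_n)$ of vectors in a Hilbert space such that $x_n=x_0-\sum_jh_{n,j}g_j$. Its *slack* at a point $p$ is

$$s_n(p)=\langle g_n,x_n-p\rangle-\|g_n\|^2.$$

The iterates for $T\in\mathcal D_{-1}$, with $g_n=x_n-Tx_n$, form a run with nonnegative slack on $F(T)$. Runs can be translated, scaled, projected onto subspaces and combined in orthogonal sums. Slack is quadratic under scaling and additive under orthogonal sums.

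We use two more operations.

- *Truncation at $N$* sets $g_n=0$ for $n\ge N$. Its iterates are denoted by $x_n^{[N]}=x_0-\sum_{j<N}h_{n,j}g_j$.
- *Closing at $N$* sets $g_n=x_n$, recursively, for $n\ge N$.

Both preserve $x_0,\dots,x_N$ and make $s_n(0)=0$ for $n\ge N$.

The next lemma uses the curve underlying the example of Hundal (2004).

**Lemma 2.4** *There are unit vectors $\zeta_i\rightharpoonup0$ in $\ell_2$, $i\ge0$, with the following properties.*

(i) *The numbers $\delta_i=\|\zeta_i-\zeta_{i-1}\|$ are positive, and $\sum_{i\ge1}\delta_i^2\le\frac12$.*

(ii) *The vectors $d_i=\zeta_{i+1}-\langle\zeta_i,\zeta_{i+1}\rangle\zeta_i$ satisfy $\langle d_i,\zeta_m\rangle\ge0$ for $m\ge i$.*

***Proof*** For $k\ge1$, divide the arc $\cos t\,e_k+\sin t\,e_{k+1}$, $0\le t<\pi/2$, into $2^{k+3}$ equal parts. List the initial points of all these parts in order. The resulting sequence is weakly null, and $\sum\delta_i^2\le\pi^2/32$. If $\zeta_i$ has parameter $t$ on the $k$th arc, then $d_i$ is a positive multiple of $-\sin t\,e_k+\cos t\,e_{k+1}$. This gives (ii). □

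A *bump at $a$* is a smooth function of $\|x-a\|^2$ that has bounded support and equals $1$ near $a$.

**Lemma 2.5** *For every reduced method there are $u\in\ell_2$ and a $C^2$ function $\varphi$ on $\ell_2$, with $\nabla\varphi(0)=0$ and $\frac14I\le\nabla^2\varphi\le\frac34I$, such that the iterates for $T=I-\nabla\varphi$ are nonzero and pairwise distinct. This run satisfies $s_n(0)>0$ and $\|g_n\|\ge\|x_n\|/4$.*

***Proof*** Take orthonormal vectors $u,e_0,e_1,\dots$. We construct

$$\varphi(x)=\tfrac14\|x\|^2+\sum_{n\ge0}\kappa_nt_n(x)\langle x,e_n\rangle$$

term by term. Suppose that $x_0,\dots,x_n$ are nonzero, distinct and contained in $E_n=\operatorname{span}\{u,e_0,\dots,e_{n-1}\}$. Let $t_n$ be a bump at $x_n$ that vanishes near $0,x_0,\dots,x_{n-1}$. Choose $\kappa_n>0$ so that the $n$th term has $C^2$ norm at most $2^{-n-3}$.

Later terms will vanish near $x_n$. Hence $g_n=\nabla\varphi(x_n)$ is now determined, and it lies in $\kappa_ne_n+E_n$. So $u,g_0,\dots,g_n$ are linearly independent. Since the rows are distinct, $x_{n+1}\in E_{n+1}$ is nonzero and differs from its predecessors. This completes the induction.

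Finally, $g_n=B_nx_n$, where $B_n=\int_0^1\nabla^2\varphi(tx_n)\,dt$ is self-adjoint with spectrum in $[\frac14,\frac34]$. This gives the last assertion. □

## 3 Main results

We first treat arbitrary real coefficients. In Lemmas 3.1–3.4, the method (1.5) is assumed to be reduced and strongly convergent on $\mathcal D_{-1}$.

**Lemma 3.1** *Let $S$ be nonempty, bounded, closed and convex. Suppose that a run satisfies:*

(i) *there is $n_0$ such that $s_n(p)\ge0$ for all $p\in S$ and $n\ge n_0$;*

(ii) *if $x_{n_k}\rightharpoonup z$ and $g_{n_k}\to0$ along a subsequence, then $z\in S$.*

*Then $\{x_n\}$ converges strongly to a point of $S$.*

***Proof*** Form the orthogonal sum $(\hat x_n,\hat g_n)$ of the given run and a large multiple of the run of Lemma 2.5. Put $\hat S=S\times\{0\}$. Since $S$ is bounded, the multiple can be chosen so that the slack on $\hat S$ is nonnegative for every $n$. Property (ii) persists. The points $\hat x_n$ are distinct and lie outside $\hat S$, and $\hat g_n\neq0$.

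Define $T\hat x_n=\hat x_n-\hat g_n$, and $T=P_{\hat S}$ at all other points. Then $F(T)=\hat S$, and (2.1) holds with $\beta=-1$.

Let $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$. If infinitely many $z_k$ are not iterates, their distances to $\hat S$ tend to zero, so $z\in\hat S$. Otherwise $z_k=\hat x_{n_k}$ for large $k$, with $n_k\to\infty$ because every $\hat g_n$ is nonzero. Then (ii) gives $z\in\hat S$.

Thus $T\in\mathcal D_{-1}$. The method generates $\{\hat x_n\}$ from $\hat x_0$, and the conclusion follows. □

**Lemma 3.2** *The limits $h_j=\lim_nh_{n,j}$ exist. There is $\Gamma\ge1$ such that every run with $s_j(p)\ge0$ for all $j$ satisfies*

$$\|x_n-p\|,\ \ \|x_n^{[N]}-p\|,\ \ \|u_N-p\|\ \le\ \Gamma\|x_0-p\| \tag{3.1}$$

*for all $n$ and $N$, where*

$$u_N:=\lim_nx_n^{[N]}=x_0-\sum_{j<N}h_jg_j. \tag{3.2}$$

***Proof*** Take $p=0$. Nonnegative slack gives $\|g_j\|\le\|x_j\|$. By induction, $\|x_n\|\le\Gamma_n\|x_0\|$, where $\Gamma_n$ depends only on the method. Hence countably many such runs have a well-defined orthogonal sum whenever their initial norms are square summable.

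If no uniform $\Gamma$ exists, choose such runs with $\|x^i_0\|=2^{-i}$ and $\|x^i_{n_i}\|\ge i$. Close the $i$th run at $n_i$ and form the orthogonal sum. If its $g_n$ tend to zero along a subsequence, then so does each component of its $x_n$. So Lemma 3.1 applies with $S=\{0\}$, although the sum is unbounded. This contradiction proves the first bound, and truncation gives the second.

Fix $j$ and consider the scalar run with $x_0=1$, $g_j=1$ and all other $g_i=0$. Its slack at $0$ vanishes, so $x_n=1-h_{n,j}\in[-\Gamma,\Gamma]$. Lemma 3.1 with $S=[-\Gamma,\Gamma]$ shows that $h_{n,j}$ converges. The third bound now follows by letting $n\to\infty$ in the second. □

We call $u_N$ the *anchor after $N$ steps*. It is the point to which the method would return if all later residuals were zero.

**Lemma 3.3** *Let $T\in\mathcal D_{-1}$, and let $x^*$ be the limit of the iterates. Then*

$$\limsup_{N\to\infty}\langle u_N-x^*,y-x^*\rangle\le0\qquad\forall\,y\in F(T).$$

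***Proof*** Suppose not. Translate so that $x^*=0$, and write $y=\ell e$ with $\ell>0$ and $\|e\|=1$. Then $a=\limsup_N\langle u_N,e\rangle$ is positive, and it is finite by (3.1). Put

$$z_n=\langle x_n,e\rangle,\qquad z_n^{[N]}=\langle x_n^{[N]},e\rangle,\qquad b_n=\langle g_n,e\rangle.$$

We replace this scalar component of the run by a slowly turning vector component.

Choose $\rho\in(0,1)$ with $a\rho^2<\ell$. In $\mathbb R\oplus\ell_2$, let

$$\bar\xi=(\sqrt{1-\rho^2},0),\qquad \xi_i=(\sqrt{1-\rho^2},\rho\zeta_i).$$

Choose $0=N_0<N_1<\cdots$ successively so that, with $a_m=\langle u_{N_m},e\rangle$ for $m\ge1$,

$$|a_m-a|\le2^{-m},\qquad\sum_{1\le i<m}|z_n^{[N_i]}-a_i|\le\frac1m\quad(n\ge N_m). \tag{3.3}$$

Define a run $(Z_n,G_n)$ by $G_j=b_j\xi_i$ for $N_i\le j<N_{i+1}$, with $Z_0$ to be chosen. For $N_m\le n<N_{m+1}$, summation by parts gives

$$Z_n=Z_0+(z_n-a)\xi_m-(z_0-a)\xi_0-\sum_{i=1}^m(z_n^{[N_i]}-a)(\xi_i-\xi_{i-1}).$$

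As $n\to\infty$, the last sum tends to the absolutely convergent series

$$w=\sum_{i\ge1}(a_i-a)(\xi_i-\xi_{i-1}).$$

Indeed, (3.3) controls the terms with $i<m$, and the term $i=m$ is $O(\delta_m)$ by (3.1). Taking $Z_0=a\bar\xi+(z_0-a)\xi_0+w$, we obtain

$$Z_n=z_n\xi_m-a(\xi_m-\bar\xi)+o(1), \tag{3.4}$$

where the error tends to zero in norm.

Let $(x_n^\perp,g_n^\perp)$ be the projection of the original run onto $e^\perp$, and form its orthogonal sum with $(Z_n,G_n)$. The slack of this sum at $0$ equals the slack of the original run at $t_ne$, where

$$t_n=z_n-\langle Z_n,\xi_m\rangle\to a\rho^2\in(0,\ell).$$

For large $n$, the point $t_ne$ lies in $[0,y]\subset F(T)$, so this slack is nonnegative.

Since $x_n\to0$, (3.4) gives $(x_n^\perp,Z_n)\rightharpoonup0$. Lemma 3.1 with $S=\{0\}$ now gives $Z_n\to0$. But (3.4) gives $\|Z_n\|\to a\rho>0$, a contradiction. □

The next lemma says that late steps cannot move the anchor along the solution set.

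**Lemma 3.4** *Let $\varepsilon_K$ be the supremum of $|\langle u_{N'}-u_N,w\rangle|$ over all $N'>N\ge K$, all runs and all vectors $w$ such that*

$$\|x_0\|\le1,\qquad\|w\|\le1,\qquad s_j(\pm w)\ge0\quad\forall\,j. \tag{3.5}$$

*Then $\varepsilon_K\to0$.*

***Proof*** The last condition in (3.5) means that $|\langle g_j,w\rangle|\le s_j(0)$. The sequence $\varepsilon_K$ is nonincreasing. Suppose that $\varepsilon_K>c>0$ for all $K$.

For $i=1,2,\dots$, choose a run $(x^i_n,g^i_n)$ and a vector $w^i$ satisfying (3.5), together with an interval $[N_i,N_i')$ lying after the preceding ones, such that

$$D_i=\langle u^i_{N_i'}-u^i_{N_i},w^i\rangle\quad\text{satisfies}\quad|D_i|>c.$$

For $j\in[N_i,N_i')$ put $b_j=\langle g^i_j,w^i\rangle$, and set

$$\vartheta_n^i=-\frac1{D_i}\sum_{N_i\le j<N_i'}h_{n,j}b_j.$$

By (3.1), $|b_j|\le\Gamma$ and $|\vartheta^i_n|\le2\Gamma/c$. Also $\vartheta_n^i=0$ for $n\le N_i$, and $\vartheta^i_n\to1$ as $n\to\infty$. Each interval can be chosen arbitrarily late, so we may require

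$$\sum_{i<m}|\vartheta_n^i-1|\,\delta_i\le\delta_m\qquad(n\ge N_m).$$

Define a run by $Z_0=\zeta_0$ and $G_j=D_i^{-1}b_j(\zeta_i-\zeta_{i-1})$ for $j\in[N_i,N_i')$, with $G_j=0$ for all other $j$. Then $Z_n=\zeta_0+\sum_i\vartheta_n^i(\zeta_i-\zeta_{i-1})$, and therefore

$$\|Z_n-\zeta_{m-1}\|\le(1+2\Gamma/c)\delta_m\qquad(N_m\le n<N_{m+1}). \tag{3.6}$$

Thus $Z_n\rightharpoonup0$ and $\|Z_n\|\to1$.

We have $\langle\zeta_m-\zeta_{m-1},\zeta_{m-1}\rangle=-\delta_m^2/2$. Hence, for $n\in[N_m,N_m')$, (3.6) gives

$$\langle G_n,Z_n\rangle-\|G_n\|^2\ge-M^2\delta_m^2|b_n|,\qquad M^2=\frac3{2c}+\frac{3\Gamma}{c^2}.$$

The chosen runs can pay for this deficit. Close the $i$th run at $N_i'$ and multiply it by $M\delta_i$. Its slack at $0$ is then always nonnegative, and it is at least $M^2\delta_i^2|b_n|$ on $[N_i,N_i')$.

Since $\sum\delta_i^2<\infty$, we can form the orthogonal sum of all these runs and $(Z_n,G_n)$. Its slack at $0$ is nonnegative. It satisfies (ii) of Lemma 3.1 with $S=\{0\}$, because $Z_n\rightharpoonup0$ and all other components are closed. Hence $Z_n\to0$, a contradiction. □

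We can now prove our first main result.

**Theorem 3.5** *Let $\beta<1$, and let the method (1.5) be reduced and strongly convergent on $\mathcal D_\beta$. Then $h_j=\lim_nh_{n,j}$ exists for each $j$, and $h_j\to0$. Moreover, there are numbers $\omega_K\to0$, depending only on the method and on $\beta$, such that for every $T\in\mathcal D_\beta$ and every $u$,*

$$\Big\|\lim_nx_n-P_{F(T)}u_K\Big\|\le\omega_K\operatorname{dist}(u,F(T)),\qquad u_K=u-\sum_{j<K}h_j(x_j-Tx_j). \tag{3.7}$$

***Proof*** Replace $T$ by $T_v$ and $h_{n,j}$ by $h_{n,j}/v$, where $v=(1-\beta)/2$. This changes neither $x_n$ nor $u_K$, so we may assume that $\beta=-1$.

Write $F=F(T)$, $d=\operatorname{dist}(u,F)$, $x^*=\lim x_n$ and $y=P_Fu_K$. The case $d=0$ is trivial. By (3.1) and nonexpansiveness of $P_F$, both $x^*$ and $y$ lie within $\Gamma d$ of $P_Fu$.

Move the origin to $(x^*+y)/2$ and divide the run by $R=(\Gamma+1)d$. Then (3.5) holds with $w=(x^*-y)/(2R)$. Hence

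$$\langle u_N-u_K,x^*-y\rangle\le2\varepsilon_KR^2\qquad(N>K).$$

Now write

$$\|x^*-y\|^2=\langle u_N-x^*,y-x^*\rangle+\langle u_N-u_K,x^*-y\rangle+\langle u_K-y,x^*-y\rangle.$$

The first term has nonpositive upper limit as $N\to\infty$, by Lemma 3.3. The third is nonpositive because $y=P_Fu_K$. This proves (3.7) with $\omega_K=(\Gamma+1)\sqrt{2\varepsilon_K}$, which tends to zero by Lemma 3.4.

Finally, the planar run with $x_0=(1,0)$, $g_j=(\frac12,\frac18)$ and all other $g_i=0$ satisfies (3.5) with $w=(0,1)$. Thus $|h_j|\le8\varepsilon_j\to0$. □

**Corollary 3.6** *Assume the hypotheses of Theorem 3.5.*

(i) *Let $x_v^*$ be the limit of the method applied to $T_v$, where $T\in\mathcal D_\beta$ and $0<v\le1$. Then $\|x_v^*-P_{F(T)}u\|/\operatorname{dist}(u,F(T))\to0$ as $v\to0$, uniformly in $T$ and $u\notin F(T)$.*

(ii) *If $h_{n,j}=k_{n-j}$ for all $n>j\ge j_0$, then $k_n\to0$ and $\sum|k_n|=\infty$.*

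***Proof*** Again take $\beta=-1$, and write $d=\operatorname{dist}(u,F(T))$. By (2.1) and (3.1), $\|x_j-T_vx_j\|\le v\Gamma d$. So

$$\|u_K-u\|\le v\Gamma d\sum_{j<K}|h_j|. \tag{3.8}$$

Together with (3.7), this proves (i).

In (ii), $\lim_nk_n=h_j$ for every $j\ge j_0$, so this limit is zero. Suppose that $\sum|k_n|<\infty$. Apply the method on $\mathbb R$ to $T_v=(1-v)I$, with $u=1$. Since $x_n\to0$, we have $\sum_{j_0\le j<n}k_{n-j}x_j\to0$, and hence $u_{j_0}=0$. This contradicts (3.8) for small $v$. □

A null sequence that satisfies a linear recurrence with constant coefficients decays geometrically. Part (ii) therefore excludes every reduced scheme of the form $x_n=\sum_{i=1}^r(a_ix_{n-i}+b_iTx_{n-i})$ with $\sum_i(a_i+b_i)=1$, whatever the signs of its coefficients.

We turn to convex combinations, for which we obtain an exact criterion.

---

**Algorithm 3.7**

*Step 0:* Choose a Mann matrix $(q_{n,j})$ as in (1.4) and a point $u\in H$. Put $y_{-1}=u$ and $n=0$.

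*Step 1:* Compute $x_n=\sum_{j=-1}^{n-1}q_{n,j}y_j$ and $y_n=Tx_n$. Increase $n$ by one and repeat.

---

Associate with the matrix the decreasing Markov chain $X_0,X_1,\dots$ that moves from $n$ to $j$ with probability $q_{n,j}$ and stops at $-1$. Cominetti et al. (2014) used a related probabilistic representation to estimate residuals. Write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation when $X_0=n$.

Conditioning on the first step shows that Algorithm 3.7 is (1.5) with

$$h_{n,j}=\mathbb P_n(\text{the chain visits }j),\qquad0\le j<n.$$

For a chain started at $n\ge L$, let $J_L$ be the first state below $L$, and let $M_L$ be the state just before it. Explicitly,

$$\mathbb P_n(J_L=j)=q_{n,j}+\sum_{L\le m<n}h_{n,m}q_{m,j}\qquad(-1\le j<L).$$

Our conditions are:

(C1) $\lim_nq_{n,j}=0$ for every $j\ge-1$;

(C2) $\lim_nh_{n,j}$ exists for every $j\ge0$;

(C3) $\nu_j:=\lim_{L\to\infty}\lim_{n\to\infty}\mathbb P_n(J_L=j)$ is positive for some $j\ge-1$.

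Condition (C3) says that some fixed state is reached, with probability bounded away from zero, by a single jump from arbitrarily far away.

**Lemma 3.8** *Under (C2), the limits $\nu_j^L=\lim_n\mathbb P_n(J_L=j)$ exist, and they decrease to $\nu_j$ as $L>j$ increases. Moreover, $\sum_j\nu_j$ is either $0$ or $1$.*

***Proof*** For $0\le j<L\le n$, the Markov property gives

$$h_{n,j}=\mathbb P_n(J_L=j)+\sum_{j<i<L}\mathbb P_n(J_L=i)h_{i,j}.$$

Downward induction on $j$ shows that $\nu_j^L$ exists. The case $j=-1$ follows because the total mass is one. Monotonicity holds because $J_{L+1}=j<L$ implies $J_L=j$.

Put $\theta=\sum_j\nu_j\le1$. For $j<K<L$,

$$\nu_j^K=\nu_j^L+\sum_{K\le i<L}\nu_i^L\,\mathbb P_i(J_K=j).$$

Fix $K'\ge K$. As $L\to\infty$, the mass of $\nu^L$ on $[K',L)$ tends to a number that is at least $1-\theta$. Hence

$$\nu_j^K\ge\nu_j+(1-\theta)\inf_{i\ge K'}\mathbb P_i(J_K=j).$$

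Letting $K'\to\infty$ gives $\theta\nu_j^K\ge\nu_j$, and letting $K\to\infty$ gives $\theta\nu_j\ge\nu_j$. So $\theta=1$ unless every $\nu_j$ is zero. □

**Lemma 3.9** *Assume (C1)–(C3), and let $T\in\mathcal D_\beta$ with $\beta<0$. Then Algorithm 3.7 converges strongly to $P_{F(T)}\bar u$, where $\bar u=\sum_{j\ge-1}\nu_jy_j$.*

***Proof*** Write $F=F(T)$ and $g_j=x_j-y_j$. For $p\in F$, put

$$D_j(p)=\|x_j-p\|^2-\|y_j-p\|^2\ge|\beta|\,\|g_j\|^2.$$

Since $x_m=\mathbb E_my_{X_1}$, we have

$$\|x_m-p\|^2=\mathbb E_m\|y_{X_1}-p\|^2-\mathbb E_m\|y_{X_1}-x_m\|^2.$$

Iterating until the chain stops gives

$$\|x_n-p\|^2+\sum_jh_{n,j}D_j(p)+\mathbb E_n\sum_{t\ge1}\|y_{X_t}-x_{X_{t-1}}\|^2=\|u-p\|^2. \tag{3.9}$$

Thus $\{x_n\}$ and $\{y_n\}$ are bounded, and $\bar u$ is well defined.

By Lemma 3.8, $\nu$ is a probability distribution, so we may translate and assume that $P_F\bar u=0$. Put $R=\|u\|$. All $x_n$ and $y_n$ then have norm at most $R$.

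Fix $K$, and put $\eta_K=\sum_{j\ge K}\nu_j$. In the identity

$$\|x_m\|^2=\mathbb E_m\big[2\langle x_m,y_{X_1}\rangle-\|x_m\|^2\big],$$

bound the bracket by $\|y_{X_1}\|^2\le\|x_{X_1}\|^2$ if $X_1\ge K$, and by $2\langle x_m,y_{X_1}\rangle$ otherwise. Iteration yields

$$\|x_n\|^2\le2\,\mathbb E_n\langle x_{M_K},y_{J_K}\rangle\qquad(n\ge K). \tag{3.10}$$

For $L>K$, let $\Omega_L$ be the event $\{J_L<K\}$. On this event $M_L=M_K$. By Lemma 3.8, $\lim_n\mathbb P_n(\Omega_L^c)\le\eta_K$. Below, $\operatorname{Lim}$ stands for $\limsup_{L\to\infty}\limsup_{n\to\infty}$.

*Claim 1. If $\langle z,p\rangle\le0$ for all $p\in F$, then $\operatorname{Lim}\mathbb E_n[\langle x_{M_L},z\rangle^+\mathbf 1_{\Omega_L}]=0$.*

Fix $\delta>0$, and let $\mathcal B=\{m:\langle x_m,z\rangle>\delta\}$. By boundedness and demiclosedness, there is $\kappa>0$ such that $\|g_m\|\ge\kappa$ for all $m\in\mathcal B$. By (3.9), the expected number of visits to $\mathcal B$ is at most $1+R^2/(|\beta|\kappa^2)$. Therefore

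$$\mathbb P_n(M_L\in\mathcal B,\ \Omega_L)\le\Big(1+\frac{R^2}{|\beta|\kappa^2}\Big)\sup_{m\ge L}\sum_{j<K}q_{m,j}.$$

The right side tends to zero as $L\to\infty$, by (C1). Since $\delta$ is arbitrary, the claim follows.

*Claim 2. Let $V$ be the closed linear span of $F$. For $z\in V$ and $-1\le j<K$,*

$$\operatorname{Lim}\Big|\mathbb E_n\big[\langle x_{M_L},z\rangle(\mathbf 1_{\{J_K=j\}}-\nu_j^K)\big]\Big|=0.$$

By linearity and density we may take $z\in F$. Put $\phi_t=\langle x_{X_t},z\rangle$. While $X_t\ge0$,

$$\phi_t-\phi_{t-1}=\langle y_{X_t}-x_{X_{t-1}},z\rangle+\langle g_{X_t},z\rangle. \tag{3.11}$$

The first terms on the right, taken over all steps including the last, are martingale differences. By (3.9), their total variance is at most $R^2\|z\|^2$. For the second terms we use $2\langle g_m,z\rangle=D_m(0)-D_m(z)$. By (3.9), the expected sum of their absolute values is at most $(R^2+\|u-z\|^2)/2$.

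Fix $\delta>0$. Put $\tau_0=0$, and let $\tau_i$ be the first $t>\tau_{i-1}$ such that $X_t\ge L$ and $|\phi_t-\phi_{\tau_{i-1}}|\ge\delta$. Let $\mathcal N$ be the number of indices $i\ge1$ for which such a time exists.

Between consecutive times $\tau_i$, one of the two parts of (3.11) contributes at least $\delta/2$ in absolute value. Martingale increments between successive stopping times are orthogonal, so

$$\mathbb E_n\mathcal N\le\frac{4R^2\|z\|^2}{\delta^2}+\frac{R^2+\|u-z\|^2}{\delta}.$$

This bound is independent of $n$ and $L$.

The number $\langle x_{M_L},z\rangle$ differs by at most $\delta$ from $\phi_0+\sum_{i=1}^{\mathcal N}(\phi_{\tau_i}-\phi_{\tau_{i-1}})$. Apply the Markov property at each $\tau_i$. The absolute value in the claim is then at most

$$\delta+2R\|z\|(1+\mathbb E_n\mathcal N)\sup_{m\ge L}\big|\mathbb P_m(J_K=j)-\nu_j^K\big|.$$

The supremum tends to zero as $L\to\infty$, and $\delta$ is arbitrary. This proves Claim 2.

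To finish, write $y_j=P_Vy_j+P_{V^\perp}y_j$ for $j<K$. Claim 1 applies to each $P_{V^\perp}y_j$, and Claim 2 to each $P_Vy_j$. With $\tilde u=\sum_{j<K}\nu_j^Ky_j$, they give

$$\begin{aligned}\limsup_n\mathbb E_n\langle x_{M_K},y_{J_K}\rangle&\le\operatorname{Lim}\mathbb E_n\langle x_{M_L},P_Vy_{J_K}\rangle+2R^2\eta_K\\&=\operatorname{Lim}\mathbb E_n\langle x_{M_L},P_V\tilde u\rangle+2R^2\eta_K.\end{aligned}$$

Since $\nu_j^K\ge\nu_j$ for $j<K$, we have $\|\tilde u-\bar u\|\le2R\eta_K$. Since $P_F\bar u=0$, Claim 1 also applies to $P_V\bar u$, and gives

$$\operatorname{Lim}\mathbb E_n\langle x_{M_L},P_V\bar u\rangle\le R^2\eta_K.$$

Hence (3.10) yields $\limsup_n\|x_n\|^2\le10R^2\eta_K$. Now let $K\to\infty$. □

For $0<\Lambda\le1$, let $\mathcal G_\Lambda$ be the class of mappings $I-\nabla\varphi$, where $\varphi$ is convex, has a minimizer and has a $\Lambda$-Lipschitz gradient.

**Lemma 3.10** *If Algorithm 3.7 is reduced and strongly convergent on $\mathcal G_\Lambda$, then (C1)–(C3) hold.*

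***Proof*** *Condition (C1).* Take $Tx=(1-\Lambda/2)x$ on $\mathbb R$, and $u=1$. Every $y_j$ is positive, and $q_{n,j}y_j\le x_n\to0$.

*Condition (C2).* Apply Lemma 2.5 to the array $(\Lambda h_{n,j})$. The iterates $x_n$ of our method for $I-\Lambda\nabla\varphi$ are then distinct and nonzero, and they converge to $0$.

Fix $j$. There is a bump $t$ at $x_j$ that vanishes at $0$ and at every other $x_n$. Let $\psi:\mathbb R\to\mathbb R$ be convex and $C^2$, with bounded first and second derivatives, $\psi=0$ on $(-\infty,0]$ and $\psi'(1)>0$. On $\ell_2\oplus\mathbb R$, put

$$\tilde\varphi(x,r)=\Lambda\varphi(x)+\kappa\psi(r+t(x)).$$

The Hessian of the second term is the sum of a positive semidefinite operator and $\kappa\psi'\nabla^2t\oplus0$. Both have norm $O(\kappa)$. So $0\le\nabla^2\tilde\varphi\le\Lambda I$ for small $\kappa>0$, and $(0,0)$ is a minimizer.

Since $h_{n,j}\ge0$, induction shows that the iterates for $I-\nabla\tilde\varphi$ from $(u,0)$ are $(x_n,-\kappa\psi'(1)h_{n,j})$. Their convergence gives (C2).

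*Condition (C3).* Suppose that every $\nu_j$ is zero. As in the examples of Baillon (1978) and Hundal (2004), we use widely separated time scales. With $d_l$ from Lemma 2.4, put

$$\varphi_i(x)=\frac12\sum_{l=0}^{i}\kappa_l\min\{0,\langle d_l,x\rangle\}^2,\qquad i=0,1,\dots,\infty.$$

The weights $\kappa_l>0$ will be chosen successively, with $\sum\kappa_l\le\Lambda$. All the mappings $I-\nabla\varphi_i$ lie in $\mathcal G_\Lambda$ and fix $0$. Start from $u=\zeta_0$, so that all $x_n$ and $y_n$ lie in the unit ball. Put $\eta_i=2^{-i-5}$.

Suppose that $\kappa_0,\dots,\kappa_i$ have been chosen. The iterates for $\varphi_i$ converge to a minimizer $z_i$, and $\langle d_i,z_i\rangle\ge0$. Choose $K_i\ge i$ so that the corresponding $x_n$ and $y_n$ lie within $\eta_i$ of $z_i$ for $n\ge K_i$. Since $\nu=0$, we can choose $L_i>K_i$ with

$$\lim_n\mathbb P_n(J_{L_i}<K_i)\le\eta_i. \tag{3.12}$$

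Require the later weights to satisfy $\kappa_l\le2^{i-l}\eta_i/L_i$ for $l>i$. By nonexpansiveness, replacing $\varphi_i$ by any later $\varphi_m$, including $\varphi_\infty$, then changes $x_n$ and $y_n$ by at most $\eta_i$ for $n<L_i$.

By Lemma 2.4(ii), $\langle\nabla\varphi_{i+1}(x),\zeta_{i+1}\rangle\le0$ for every $x$. The iterates for $\varphi_{i+1}$ therefore satisfy

$$\langle x_n,\zeta_{i+1}\rangle\ge\mathbb E_n\langle y_{J_{L_i}},\zeta_{i+1}\rangle\qquad(n\ge L_i).$$

Letting $n\to\infty$, and using (3.12) and $\langle d_i,z_i\rangle\ge0$, we get

$$\langle z_{i+1},\zeta_{i+1}\rangle\ge\langle z_i,\zeta_{i+1}\rangle-4\eta_i\ge\langle z_i,\zeta_i\rangle-\tfrac12\delta_{i+1}^2-4\eta_i.$$

Since $z_0=\zeta_0$, summation gives $\langle z_i,\zeta_i\rangle\ge\frac12$ for all $i$. Thus the iterates for $\varphi_\infty$ satisfy $\langle x_{K_i},\zeta_i\rangle\ge\frac14$. As $\zeta_i\rightharpoonup0$, they cannot converge strongly. This is a contradiction. □

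**Theorem 3.11** *Let Algorithm 3.7 be reduced, and let $0<\Lambda\le1$. The following are equivalent.*

(a) *The algorithm is strongly convergent on $\mathcal D_\beta$ for every $\beta<0$.*

(b) *The algorithm is strongly convergent on $\mathcal G_\Lambda$.*

(c) *Conditions (C1)–(C3) hold.*

*In that case $\nu$ is a probability distribution, and for every mapping in (a) the limit is*

$$P_{F(T)}\Big(\nu_{-1}u+\sum_{j\ge0}\nu_jTx_j\Big).$$

***Proof*** Since $\mathcal G_\Lambda\subset\mathcal D_{-1}$, (a) implies (b). The rest follows from Lemmas 3.8–3.10. □

## 4 Application to variational inequality and split equality problems

Fix $\beta\in[0,1)$, $v\in(0,1-\beta)$, $\theta,\gamma\in(0,1)$ and $\sigma\in(0,2)$. Call the data $(C,A,T)$ *admissible* if:

- $T\in\mathcal D_\beta$ and $\mathrm{Sol}=VI(C,A)\cap F(T)\ne\emptyset$;
- $A$ is Lipschitz on $H$;
- $A$ is either monotone, or pseudo-monotone and sequentially weakly continuous.

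Pseudo-monotonicity means that $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. Jolaoso et al. (2020) do not assume weak continuity; we use it to prove demiclosedness.

---

**Algorithm 4.1** Run Algorithm 3.7 with the following mapping $U$ in place of $T$.

*Step 1:* Given $x$, take the largest $\lambda\in\{1,\gamma,\gamma^2,\dots\}$ for which $y=P_C(x-\lambda Ax)$ satisfies $\lambda\|Ax-Ay\|\le\theta\|x-y\|$.

*Step 2:* Put $d=x-y-\lambda(Ax-Ay)$ and $w=x-\sigma\langle x-y,d\rangle\|d\|^{-2}d$, with $w=x$ if $d=0$.

*Step 3:* Return $Ux=(1-v)w+vTw$.

---

**Theorem 4.2** *For a reduced Mann matrix, Algorithm 4.1 converges strongly to a point of $\mathrm{Sol}$ for all admissible data and all starting points if and only if (C1)–(C3) hold. The limit is then $P_{\mathrm{Sol}}\big(\nu_{-1}u+\sum_{j\ge0}\nu_jUx_j\big)$.*

***Proof*** With $A=0$, $C=H$ and $T\in\mathcal G_1$, the mapping $U$ ranges over $\mathcal G_v$. Necessity therefore follows from Theorem 3.11.

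For sufficiency, we show that $F(U)=\mathrm{Sol}$ and $U\in\mathcal D_{\beta'}$ for some $\beta'<0$. The estimates are those of He (1997) and Jolaoso et al. (2020).

If $L>0$ is a Lipschitz constant of $A$, then $\lambda\ge\min\{1,\gamma\theta/L\}$. The line search gives $\langle x-y,d\rangle\ge(1-\theta)\|x-y\|^2$ and $\|d\|\le(1+\theta)\|x-y\|$. Hence

$$\|x-w\|\ge\sigma\frac{1-\theta}{1+\theta}\|x-y\|. \tag{4.1}$$

For $p\in\mathrm{Sol}$, the projection inequality and $\langle Ay,y-p\rangle\ge0$ give $\langle d,y-p\rangle\ge0$. Expanding $\|w-p\|^2$ and then applying (2.1), we obtain

$$\|Ux-p\|^2\le\|x-p\|^2-\frac{2-\sigma}{\sigma}\|x-w\|^2-\frac{1-\beta-v}{v}\|w-Ux\|^2. \tag{4.2}$$

Thus $\mathrm{Sol}\subset F(U)$, and Definition 2.1(a) holds on $\mathrm{Sol}$ with a negative constant.

Suppose that $x^k\rightharpoonup\bar x$ and $x^k-Ux^k\to0$, and let $y^k,w^k$ be the associated points. By (4.1) and (4.2), the vectors $x^k-y^k$, $x^k-w^k$ and $w^k-Tw^k$ tend to zero. So $\bar x\in C\cap F(T)$. The projection inequality and the lower bound on $\lambda$ give

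$$\liminf_k\langle Ax^k,z-x^k\rangle\ge0\qquad\forall\,z\in C.$$

If $A$ is monotone, it follows that $\langle Az,z-\bar x\rangle\ge0$.

In the other case we use a perturbation argument, as in Vuong (2018). If $A\bar x=0$, then $\bar x\in VI(C,A)$. Otherwise put $z_\epsilon=z+\epsilon A\bar x$ for $\epsilon>0$. Weak continuity gives $\langle Ax^k,z_\epsilon-x^k\rangle>0$ for large $k$, and hence $\langle Az_\epsilon,z_\epsilon-x^k\rangle\ge0$. Letting $k\to\infty$ and then $\epsilon\to0$ again gives $\langle Az,z-\bar x\rangle\ge0$.

Replacing $z$ by $\bar x+t(z-\bar x)$ and letting $t\downarrow0$ shows that $\bar x\in VI(C,A)$. So $\bar x\in\mathrm{Sol}$. Constant sequences give $F(U)=\mathrm{Sol}$, and $I-U$ is demiclosed at zero. Theorem 3.11 now applies. □

Next let $A_i:H_i\to H_3$ be bounded linear operators, let $C_i\subset H_i$ be closed and convex, and let $T_i\in\mathcal D_\beta$ act on $H_i$, for $i=1,2$. The split equality problem (Moudafi 2014), with fixed point constraints, is to

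$$\text{find } x\in C_1\cap F(T_1),\ y\in C_2\cap F(T_2)\ \text{ such that }\ A_1x=A_2y. \tag{4.3}$$

**Corollary 4.3** *Suppose that (4.3) has a solution and that the reduced Mann matrix satisfies (C1)–(C3). Put $G(x,y)=A_1x-A_2y$. Then Algorithm 4.1, applied to $C=C_1\times C_2$, $A=G^*G$ and $T=T_1\times T_2$, converges strongly to a solution of (4.3).*

***Proof*** The operator $G^*G$ is monotone and Lipschitz, and $T_1\times T_2\in\mathcal D_\beta$. The set $VI(C,G^*G)$ consists of the minimizers of $\|G\cdot\|^2$ on $C$, and the minimum is zero. So $\mathrm{Sol}$ is the solution set of (4.3). □

No estimate of $\|A_1\|$ or $\|A_2\|$ enters this algorithm.

## 5 Examples

In this section, a Mann scheme is called strongly convergent if it has the equivalent properties of Theorem 3.11.

***Example 5.1*** Consider (1.3) with $x_0=u$ and $\alpha_k\in(0,1)$. Condition (C1) means that $\alpha_k\to0$, and (C2) is automatic. We have $\nu_j=0$ for $j\ge0$, and

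$$\nu_{-1}=\lim_L\Big(1-\prod_{k\ge L}(1-\alpha_k)\Big).$$

So (C3) means that $\sum\alpha_k=\infty$, and we recover the classical conditions.

Now place the anchor in an inner step, with $\alpha_k,\lambda_k\in(0,1)$:

$$x_{2k+1}=\alpha_ku+(1-\alpha_k)Tx_{2k},\qquad x_{2k+2}=(1-\lambda_k)Tx_{2k}+\lambda_kTx_{2k+1}.$$

From $2k+2$, the chain reaches $2k$ with probability $1-\alpha_k\lambda_k$, and otherwise stops. The same computation shows that this scheme is strongly convergent exactly when $\alpha_k\to0$ and $\sum\alpha_k\lambda_k=\infty$.

***Example 5.2*** Suppose that, for infinitely many $L$, a reduced scheme forms all later iterates as convex combinations of $x_L$ and the values $Tx_m$ with $m\ge L$. This includes the Krasnoselskii–Mann, Ishikawa and Noor iterations, with any number of inner steps.

For such $L$ we have $\mathbb P_n(J_L=j)=q_{L,j}$ for all $n\ge L$. So (C1) forces $\nu=0$, and no choice of parameters makes the scheme strongly convergent.

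***Example 5.3*** Let $(\pi_k)_{k\ge1}$ be a probability distribution with $\pi_1>0$ and mean $m\le\infty$. Consider the time-invariant iteration

$$x_n=\sum_{k\ge1}\pi_ky_{n-k},\qquad y_n=Tx_n\ \ (n\ge0),\qquad y_n=u\ \ (n<0).$$

It is reduced and satisfies (C1). The number $h_{n,j}$ is the probability that a renewal process with increments distributed as $\pi$ visits $n-j$. By the renewal theorem (Erdős et al. 1949), it tends to $1/m$, where $1/\infty=0$.

If $m=\infty$, then $\mathbb P_n(J_L=-1)\ge1-\sum_{j<L}h_{n,j}\to1$, so $\nu_{-1}=1$. If $m<\infty$, then $h_j=1/m$ does not tend to zero, and Theorem 3.5 rules out strong convergence.

Thus *the scheme is strongly convergent if and only if its memory has infinite mean, and its limit is then $P_{F(T)}u$.* One may take $\pi_k=1/(k(k+1))$. Related continuous-time equations with memory were studied by Baillon and Clément (1981).

***Remark 5.4*** The scope of the two main theorems is as follows.

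- The outer coefficients are fixed in advance, and convergence is required of the whole sequence of evaluation points. Hybrid methods that project onto adaptively chosen half-spaces are not covered.
- The proof of Theorem 3.5 uses discontinuous members of $\mathcal D_\beta$. For coefficients of both signs, we make no claim about methods that converge only for nonexpansive mappings.
- Theorem 3.11 requires $\beta<0$, which under-relaxation always achieves. It does not characterize convergence for unrelaxed nonexpansive mappings.
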